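\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}

\title{\textbf{A Short Proof of the Density Bounds \\ for Linear and Nonlinear Codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the bounds of Gruica, Horlemann, Ravagnani and Willenborg on the proportion of codes with prescribed minimum distance in a translation-invariant metric. It covers nonlinear codes and, when the metric ball is closed under scalars, codes that are linear over a subfield. Comparing the inside of a code with its outside replaces the enumeration in the original proof and gives exactly the same bounds in a simpler form. Their six asymptotic theorems then follow together in a few lines. As printed, these need some additional hypotheses, which we state and justify by counterexamples.
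\end{abstract}

\section*{Introduction}

How large can a random code be before its minimum distance drops below a given value? The answer depends on whether the code is linear, as is well known for binary codes in the Hamming metric~\cite{BF}. Over large fields, Gruica and Ravagnani studied the question for linear rank-metric codes~\cite{GR22} and for nonlinear codes~\cite{GR21}.

Gruica, Horlemann, Ravagnani and Willenborg~\cite{GHRW} gave an answer for general translation-invariant metrics. Consider codes with $S$ words in a space with $M$ words, and let $v\ge2$ be the number of words at distance less than $d$ from the origin. Their main theorem says that the proportion $\delta$ of codes of minimum distance at least $d$ is governed by
\[
\rho=\frac{vS^2}{2M}\quad\text{for nonlinear codes},\qquad
\rho=\frac{vS}{QM}\quad\text{for $\F_Q$-linear codes},
\]
where in the second case the ball should be closed under scalars. As $M$ grows, $\delta\to1$ if $\rho\to0$ and $\delta\to0$ if $\rho\to+\infty$, with explicit bounds in between. The theorem comes in six versions, according to the type of code and the growing parameter~\cite[Theorems 3.1, 3.2 and 3.5--3.8]{GHRW}. These rest on bounds for fixed parameters~\cite[Corollaries 2.2 and 2.4]{GHRW}.

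The proof in~\cite{GHRW} counts isolated vertices in two bipartite graphs, a method also used in~\cite{HWW,WHW}. Pairs of forbidden configurations are sorted by the size of their intersection. One counts the pairs in each class and the codes containing such a pair, applies the Cauchy--Schwarz inequality, and estimates the resulting expressions in each asymptotic regime.

This is a second moment argument, and for linear codes a shorter one is known. The events that a random subspace contains two distinct lines are negatively correlated, so Chebyshev's inequality applies. The shortest version we know is that of Epelbaum, Leonov and Mosheiff~\cite[Lemma~3.2]{ELM}, written for Hamming spheres; see also~\cite[Lemma~4.1]{PS} and~\cite[Lemma~2.1]{KS}. This shortcut does not extend to nonlinear codes, since containing one pair of words makes an overlapping pair more likely. Here one needs the variance of the number of edges in a random induced subgraph. The derivations we know, such as~\cite[Lemma~3.1]{CF} for arbitrary graphs, distinguish equal, adjacent and disjoint edges, just as~\cite{GHRW} does.

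\paragraph*{Our contribution.}
We treat both kinds of codes by a single computation, in which pairs of forbidden configurations are never counted. After centering, the number of violations of the distance condition is a sum over the inside of the code. Up to sign, it is also the same sum over the outside. We square it by multiplying the first expression by the second, and a second use of the same identity collapses the double sum to its diagonal. This yields precisely the bounds of~\cite{GHRW}, in a form which shows at once that
\[
1-\mu\le\delta\le\frac1{1+\mu},
\]
where $\mu$ is the expected number of violations and $\rho/4\le\mu\le2\rho$. No estimates of Gaussian binomial coefficients are needed, and the six asymptotic theorems become one. For linear codes alone, the argument of~\cite{ELM} is about as short as ours. The gain is that one computation of this size now proves the whole theorem, with its exact constants.

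Four provisos are missing from the printed statements of~\cite{GHRW}. The upper bounds need $v\ge2$. The lower bounds for linear codes need the ball to be closed under scalars, and their asymptotic form needs a factor $Q/(Q-1)$ when $Q$ is fixed. Finally, the asymptotic upper bound $1/(1+\rho)$ for nonlinear codes needs $S,v\to+\infty$. Remark~\ref{rem:needed} shows that the statements become false if any one of these is dropped.

The ingredients are classical. The identity between inside and outside (Lemma~\ref{lem:inout}) is the case of degree at most two of the rule for complementing discrete harmonic functions; see Delsarte~\cite{Del} and Bachoc~\cite{Bac} for that theory. The last step in the proof of Theorem~\ref{thm:bounds} is the usual proof of Cantelli's inequality. The value of the variance also follows by algebra from the counts in~\cite{CF,GHRW}. What we add is the use of the identity to avoid those counts. The proofs of our two theorems rely on no outside results.

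\medskip
\textbf{The outline.} Section~\ref{sec:prelim} fixes the notation and proves the identity. Section~\ref{sec:bounds} contains the bounds for fixed parameters and Section~\ref{sec:asy} the asymptotic theorem. Section~\ref{sec:appl} illustrates it in the Hamming and rank metrics.

\section{Preliminaries}\label{sec:prelim}

\subsection{Codes and Their Densities}

Let $V=\F_{q^m}^n$ and $M=|V|$. Fix a translation-invariant metric $D$ on $V$ and a number $d>0$. The minimum distance $D(\mC)$ of a code $\mC\subseteq V$ is the least distance between two distinct words of $\mC$. We work in one of two settings.
\begin{itemize}
\item In the \emph{nonlinear case}, a code is any subset of $V$ with at least two elements. We fix a cardinality $2\le S\le M$.
\item In the \emph{linear case}, we write $m=\ell s$ and $Q=q^\ell$, and a code is a nonzero $\F_Q$-subspace of~$V$. We fix a cardinality $S=Q^k$ with $1\le k\le ns$.
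\end{itemize}

\begin{definition}
The \emph{density} $\delta$ is the probability that a uniformly random code $\mC$ of cardinality~$S$ satisfies $D(\mC)\ge d$.
\end{definition}

\begin{notation}
We put $B=\{x\in V: D(x,0)<d\}$ and $v=|B|$. If $d$ and all distances are integers, as is implicit in~\cite{GHRW}, then $B$ is the ball of radius $d-1$.
\end{notation}

If $v=1$, then $\delta=1$. Unless stated otherwise, we assume that $v\ge2$ and, in the linear case, that $B$ is closed under multiplication by $\F_Q$. The latter is used tacitly in the proof of~\cite[Theorem~2.3]{GHRW}. It holds for the Hamming, rank and sum-rank metrics.

\subsection{The Inside and the Outside of a Code}

\begin{definition}
An \emph{atom} is a smallest code: a pair of words in the nonlinear case, and a line through the origin in the linear case. We denote the set of atoms by $\mA$. An atom $a$ is \emph{bad} if $D(a)<d$. It is \emph{outside} a code $\mC$, written $a\perp\mC$, if the two share no word in the nonlinear case, and no nonzero word in the linear case.
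\end{definition}

A code has minimum distance at least $d$ if and only if it contains no bad atom. In the nonlinear case every word lies in $M-1$ atoms, of which $v-1$ are bad. In the linear case there are $(M-1)/(Q-1)$ atoms, of which $(v-1)/(Q-1)$ are bad. In both cases the proportion of bad atoms is therefore
\[
p=\frac{v-1}{M-1}.
\]
Put $f(a)=1-p$ if $a$ is bad, and $f(a)=-p$ otherwise. On $\mA$, the average of $f$ is $0$ and the average of $f^2$ is $p(1-p)$.

\begin{lemma}\label{lem:inout}
Let $\varepsilon=1$ in the nonlinear case and $\varepsilon=-1$ in the linear case. Every code $\mC$, of any cardinality, satisfies
\[
\sum_{a\subseteq\mC}f(a)=\varepsilon\sum_{b\perp\mC}f(b),
\]
where $a$ and $b$ run over atoms.
\end{lemma}

\begin{proof}
In the linear case, $f$ sums to zero and every atom is either inside or outside $\mC$. In the nonlinear case, $\sum_{a\ni x}f(a)=0$ for every word $x$. Add these equations for $x\in\mC$ and subtract them for $x\notin\mC$. Pairs inside $\mC$ get coefficient $2$, pairs outside get $-2$, and the others cancel.
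\end{proof}

\section{Bounds on the Density of Codes}\label{sec:bounds}

\subsection{Bounds for Nonlinear and (Sub)Linear Codes}

Take a code of cardinality $S$ and an atom $a$ in it. Let $K$ be the number of atoms in the code. Among the atoms outside $a$, let $c\in[0,1]$ be the proportion that are outside the whole code. These numbers do not depend on the choices made:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & $K$ & $c$\\
\midrule
nonlinear case & $\binom S2$ & $\binom{M-S}{2}\big/\binom{M-2}{2}$\\
linear case & $(S-1)/(Q-1)$ & $(M-S)/(M-Q)$\\
\bottomrule
\end{tabular}
\end{center}
If $V$ is so small that no atom is outside $a$, we put $c=1$.

\begin{theorem}\label{thm:bounds}
Suppose that $v\ge2$ and, in the linear case, that $B$ is closed under scalars. With $\mu=Kp$ and $\theta=c(1-p)$ we have
\[
1-\mu\;\le\;\delta\;\le\;\frac{\theta}{\theta+\mu}\;\le\;\frac1{1+\mu}.
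\]
\end{theorem}

\begin{proof}
Let $\mC$ be a uniformly random code of cardinality $S$. Its distribution is invariant under all permutations of $V$ in the nonlinear case, and under all $\F_Q$-linear ones in the linear case. This group is transitive on atoms, and the stabilizer of an atom $a$ is transitive on the atoms outside~$a$. Hence $\Prob(a\subseteq\mC)=K/|\mA|$, and
\[
\Prob(a\subseteq\mC,\ b\perp\mC)=
\begin{cases}
cK/|\mA| & \text{if } b\perp a,\\
0 & \text{otherwise.}
\end{cases}
\]
Let $X$ be the number of bad atoms in $\mC$. Then $\delta=\Prob(X=0)$, $\E X=\mu$ and $X-\mu=\sum_{a\subseteq\mC}f(a)$. Applying Lemma~\ref{lem:inout} first to the code $\mC$ and then to the code $a$, we get
\begin{align*}
\E\big[(X-\mu)^2\big]
&=\E\Big[\sum_{a\subseteq\mC}f(a)\cdot\varepsilon\sum_{b\perp\mC}f(b)\Big]\\
&=\frac{cK}{|\mA|}\sum_{a\in\mA}f(a)\cdot\varepsilon\sum_{b\perp a}f(b)
=\frac{cK}{|\mA|}\sum_{a\in\mA}f(a)^2=\mu\theta.
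\end{align*}
Now take expectations in
\[
1-X\;\le\;\mathbf 1_{\{X=0\}}\;\le\;\Big(\frac{\theta+\mu-X}{\theta+\mu}\Big)^2.
\]
The right-hand side has mean $(\theta^2+\mu\theta)/(\theta+\mu)^2=\theta/(\theta+\mu)$. This is at most $1/(1+\mu)$ because $\theta\le1$.
\end{proof}

\subsection{Comparison with the Original Bounds}

The next remark checks that nothing has been lost. It is not used in any later proof.

\begin{remark}
Corollaries 2.2 and 2.4 of~\cite{GHRW} state that $1-\mu\le\delta\le1-\mu/\Theta$. In our notation, and after cancelling quotients of Gaussian binomial coefficients, their constant is
\begin{align*}
\Theta&=1+(2v-4)\frac{S-2}{M-2}+\Big(\frac{M(v-1)}2-2v+3\Big)\frac{(S-2)(S-3)}{(M-2)(M-3)}
&&\text{(nonlinear, $M\ge4$)},\\
\Theta&=1+\frac{v-Q}{Q-1}\cdot\frac{S-Q}{M-Q}
&&\text{(linear, $M>Q$)}.
\end{align*}
Both expressions are affine functions of $v$. At $v=1$ their values are
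\[
1-2\,\frac{S-2}{M-2}+\frac{(S-2)(S-3)}{(M-2)(M-3)}=c
\qquad\text{and}\qquad
1-\frac{S-Q}{M-Q}=c.
\]
At $v=M$ they are $1+2(S-2)+\binom{S-2}2=K$ and $1+(S-Q)/(Q-1)=K$. Thus in both cases
\[
\Theta=(1-p)c+pK=\theta+\mu,
\]
and the first two inequalities of Theorem~\ref{thm:bounds} are exactly the original bounds. Multiplying $1-\delta$ by the number of codes gives~\cite[Theorems 2.1 and 2.3]{GHRW}.
\end{remark}

\section{Asymptotic Results}\label{sec:asy}

\subsection{Density and Sparsity}

We set
\begin{align*}
\rho&=\frac{vS^2}{2M}, & \kappa&=1 &&\text{in the nonlinear case},\\
\rho&=\frac{vS}{QM}=\frac{v}{q^{\ell(ns+1-k)}}, & \kappa&=\frac{Q}{Q-1} &&\text{in the linear case}.
\end{align*}
Limits are taken along any sequence of instances, all nonlinear or all linear, with $M\to+\infty$. The metric and all parameters may vary. In particular, any one of $q,n,\ell,s$ may tend to infinity.

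\begin{theorem}\label{thm:asy}
Suppose that $v\ge2$ and, in the linear case, that $B$ is closed under scalars.
\begin{itemize}
\item[(i)] We have
\[
\max\{\liminf(1-\kappa\rho),\,0\}\le\liminf\delta.
\]
In the linear case, $\kappa$ may be replaced by $1$ if $Q\to+\infty$.
\item[(ii)] Suppose that $\liminf\rho>0$. Then $\limsup\delta<1$. Moreover,
\[
\limsup\delta\le\limsup\frac1{1+\rho}<1
\]
holds in the linear case, and it holds in the nonlinear case if $S,v\to+\infty$.
\item[(iii)] In both cases,
\[
\lim\delta=\begin{cases}1&\text{if }\rho\to0,\\ 0&\text{if }\rho\to+\infty.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $K=\kappa(1-1/S)\rho M/v$ and $(v-1)/M\le p\le v/M$. Hence $\eta\rho\le\mu\le\kappa\rho$, where $\eta=\kappa(1-1/S)(1-1/v)$, and Theorem~\ref{thm:bounds} gives
\begin{equation}\label{eq:rho}
1-\kappa\rho\le\delta\le\frac1{1+\eta\rho}.
\end{equation}
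Since $\kappa\le2$ and $\eta\ge1/4$, this proves (iii) and the first claims of (i) and (ii). If $Q\to+\infty$, then $\kappa\rho-\rho\to0$ when $\rho$ is bounded. When $\rho$ is unbounded, the maximum in (i) is $0$ with or without $\kappa$. This completes (i).

By~\eqref{eq:rho}, the rest of (ii) follows once $\liminf\eta\ge1$. This is clear if $S,v\to+\infty$. In the linear case $S,v\ge Q$, so $\eta\ge1-1/\max\{S,v\}$. Here $\max\{S,v\}\to+\infty$, because $Sv=QM\rho\to+\infty$.
\end{proof}

The nonlinear case gives~\cite[Theorems 3.1 and 3.2]{GHRW}. The linear case gives~\cite[Theorems 3.5 and 3.6]{GHRW} when $Q\to+\infty$, and~\cite[Theorems 3.7 and 3.8]{GHRW} when $Q$ is fixed. Each is obtained with the provisos listed in the introduction, to which we now turn.

\subsection{The Role of the Hypotheses}

\begin{remark}
The upper bounds for linear codes hold even if $B$ is not closed under scalars. Indeed, let $v^*\ge v$ be the cardinality of the union of the bad lines. There are $(v^*-1)/(Q-1)$ bad lines, so all the proofs above apply with $v^*$ in place of $v$. The upper bounds in Theorems~\ref{thm:bounds} and~\ref{thm:asy}(ii) are non-increasing in this parameter. They therefore remain true with $v$, as does the sparsity statement in Theorem~\ref{thm:asy}(iii).
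\end{remark}

\begin{remark}\label{rem:needed}
None of the four provisos can be dropped. Note first that every set $B=-B$ containing $0$ is the ball of a translation-invariant metric for $d=2$: let distinct words $x,y$ have distance $1$ if $x-y\in B$, and distance $2$ otherwise.
\begin{itemize}
\item[(a)] \emph{The condition $v\ge2$.} If $v=1$ and $S=M$, then $\delta=1$, while $\rho=M/2$ in the nonlinear case and $\rho=1/Q$ in the linear case. So (ii) fails for nonlinear codes and for fixed $Q$. For $Q\to+\infty$ nothing is excluded, since $v=1$ forces $\rho\le1/Q$.

\item[(b)] \emph{Closure under scalars.} Let $V=\F_q^2$, $Q=q\to+\infty$ and $k=1$. Let $B$ consist of $0$ and of $\pm x$ for one nonzero $x$ on each line. Then $\rho\le(2q+3)/q^2\to0$, but $\delta=0$.

\item[(c)] \emph{The factor $\kappa$.} Take the Hamming metric on $\F_{4^s}^2$ with $Q=4$, $d=2$ and $k=s\to+\infty$. Then $v=2\cdot4^s-1$ and $1-\rho\to1/2$. A random $s\times2s$ matrix over $\F_4$ has full rank with probability tending to $1$, and its row space is then a uniformly random code. This code has minimum distance $2$ exactly when both $s\times s$ blocks are invertible. Therefore
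\[
\lim\delta=\prod_{i\ge1}(1-4^{-i})^2<\Big(\frac34\cdot\frac{15}{16}\Big)^2<\frac12.
\]

\item[(d)] \emph{The condition $S,v\to+\infty$.} Consider nonlinear codes in characteristic $2$, with either $S=2$ and $v=M/4$, or $v=2$ and $S=\lceil\sqrt{M/2}\,\rceil$. In both cases $\rho\to1/2$ and $\mu\to1/4$. Theorem~\ref{thm:bounds} gives $\liminf\delta\ge3/4$, whereas $1/(1+\rho)\to2/3$.
\end{itemize}
\end{remark}

\section{Application: Codes in the Hamming and Rank Metrics}\label{sec:appl}

As an illustration we recover some of the consequences drawn in~\cite[Sections 4 and 5]{GHRW}. Fix integers $2\le d\le n$ and $m=\ell s$, and let $S=q^{m(n-d+1)}$. Codes of this cardinality and of minimum distance $d$ are called MDS in the Hamming metric and, for $n\le m$, MRD in the rank metric.

\begin{corollary}
Let $q\to+\infty$ and put $e=(d-1)(n-d+1)$.
\begin{itemize}
\item[(i)] The density of MDS codes tends to $0$ in the nonlinear case and to $1$ in the linear case.
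\item[(ii)] Let $n\le m$. The density of MRD codes tends to $0$ in the nonlinear case. In the linear case it tends to $1$ if $\ell>e$ and to $0$ if $\ell<e$, and its limit superior is at most $1/2$ if $\ell=e$.
\end{itemize}
\end{corollary}

\begin{proof}
There are $\binom nr(q^m-1)^r$ words of Hamming weight $r$, and
\[
\prod_{j=0}^{r-1}\frac{(q^m-q^j)(q^n-q^j)}{q^r-q^j}\sim q^{r(m+n-r)}
\]
words of rank $r$. In both metrics the term $r=d-1$ dominates $v$. Thus $vS/M\to\binom n{d-1}$ in the Hamming metric, and $vS/M\sim q^e$ in the rank metric. Multiplying by $S/2$ in the nonlinear case and by $q^{-\ell}$ in the linear case gives $\rho$, and Theorem~\ref{thm:asy} applies.
\end{proof}

\subsection*{Conclusion and Outlook}

The bounds of~\cite{GHRW} for linear and for nonlinear codes are one inequality with one proof. The two thresholds differ only because a linear code contains $(S-1)/(Q-1)$ atoms, while a nonlinear code contains $\binom S2$.

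In the nonlinear case we used translation invariance only to know that all balls of a given radius have the same size. The proof therefore applies unchanged to every finite metric space with this property, including the Grassmannians considered in~\cite{GR21}. It would be interesting to find a version of Lemma~\ref{lem:inout} for linear codes over rings, where a cyclic submodule can meet a code nontrivially without lying inside it.

\end{document}
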